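# Two Sampled Verdicts Separate Judge Error from Independent, Bounded Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge may respond weakly to quality because its assessments are noisy or because it favors a display position. One position coefficient per judge cannot distinguish these explanations when the position effect varies across prompts. We study a logistic judge whose assessment error and position effect have unknown distributions and are independent of each other and of the score gap. Each response pair is judged once in each order, and only the two sampled verdicts are recorded. We prove that their joint probabilities, over any interval of gaps, determine the logistic slope and both distributions. The error distribution is unrestricted. The position effect may be bounded or Gaussian, and uniqueness holds among models in which it has all exponential moments. When both effects are bounded and the gap density is at least an inverse polynomial, least squares recovers the position-free win probability and sensitivity from $N$ prompts at rate $N^{-1/2+o(1)}$, for each fixed model. A polynomial rate remains when gaps are bounded, or when a growing set of well-spread candidate scores is also estimated. Sampling the verdicts is essential: under greedy decoding, even a constant position effect can be confounded with error. Identification can also fail without independence, or if exponential tails are allowed.

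## 1 Introduction

LLM judges usually compare two responses at a time, and their verdicts are pooled with a Bradley–Terry model (Zheng et al., 2023). Judge-aware versions give each judge a sensitivity and read it as reliability (Xu et al., 2026a). Liu et al. (2026) showed that display order distorts this reading. Near equal quality, a net first-slot preference $D$ shrinks the fitted sensitivity by about $1-D^2$, even when both orders are averaged. Their model, OSCAR, corrects this with one position coefficient per judge.

However, position bias varies with the task and the responses (Shi et al., 2025). Consider two judges with the same logistic slope $\gamma$.

- Judge 1 has a constant position effect $\beta$ and misjudges the quality gap by $\pm c$, each sign being equally likely.
- Judge 2 perceives the gap correctly, but its position effect is $\beta\pm c$.

At gap $x$, both judges choose a response shown first with probability
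$$\tfrac12\{\sigma(\gamma(x+\beta+c))+\sigma(\gamma(x+\beta-c))\},$$
where $\sigma$ is the logistic function. For a response shown second, $\beta$ becomes $-\beta$. OSCAR, swap-and-average and every other fit to these means therefore give the two judges the same population answer. Yet with position removed, Judge 2 has sensitivity $\gamma$ and Judge 1 has sensitivity $\gamma\operatorname{sech}^2(\gamma c/2)$, which can be arbitrarily smaller. The question raised by Liu et al., whether a judge is unreliable or merely biased, is thus still open after their correction.

A swapped pair contains one further piece of information: whether the verdict flips. The flip probability adds one function of the gap, while two distributions and a slope are unknown. We show that this is enough. The error distribution cancels from a ratio of Fourier transforms. What remains is $\psi(t+i\gamma)/\psi(t-i\gamma)$, where $\psi$ is an entire function determined by the position effect. Two explanations of the same data therefore differ by a periodic function, and we show that this function is constant. Our contributions are:

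1. **Identification.** With independent effects and a bounded or Gaussian position effect, one swapped pair per prompt determines the whole model (Theorem 1). The gap must vary over an interval, and competing position effects must have all exponential moments.
2. **Limits.** Identification can fail if the flip probability is ignored, if exponential tails are allowed, or if the two effects are dependent. Under dependence, no fixed number of calls repairs it (Proposition 2).
3. **Decoding.** Greedy decoding can destroy identification. For position effects with a density bounded below on a compact support interval containing zero, we characterize exactly when identification survives for all bounded errors (Theorem 3).
4. **Rates.** For bounded effects and heavy-tailed gaps, the two unknown distributions cost at most a factor $N^{o(1)}$ over the parametric rate, at each fixed model (Theorems 4 and 5). Polynomial rates hold for bounded gaps and for unknown, well-spread scores (Theorem 5 and Corollary 6).

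## 2 Related Work

**Order effects in LLM judging.** Liu et al. (2026) and Cai et al. (2026) identify a constant order effect for each judge. Zhang et al. (2026) identify a scalar position bias from verdict log-odds in both orders. Feng et al. (2026) use repeated calls to estimate variance components for prompt wording and its interaction with order. Awuni et al. (2026) note that a moderate reversal rate alone cannot distinguish content noise from position bias. Xu et al. (2026b) study confounding between quality and content covariates. To our knowledge, no earlier result recovers both unknown distributions from swapped binary verdicts.

**Bias and noise in comparative judgment.** Separating criterion variability from sensory noise is an old problem in psychophysics (Wickelgren, 1968), where order effects are also known to flatten averaged response curves (Ulrich and Vorberg, 2009). Conditional logistic regression removes an arbitrary pair effect when the order coefficient is constant (Andersen, 1970), and Liu et al. use it for calibration. Here that coefficient is random too.

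**Statistical foundations.** Kotlarski (1967) recovers independent components from the joint distribution of two measurements. Special regressors and mixed logit models reveal latent distributions through variation in the indices (Lewbel, 2000; Fox et al., 2012). A swap moves both indices together, so it reveals only a one-dimensional slice of their joint distribution. Cancelling an unknown convolution factor by a ratio of transforms is the idea behind reconstruction from phase (Hayes et al., 1980; Delaigle and Hall, 2016). Theorem 3 is a one-sided, continuous relative of the zero criterion of Hayes et al. The periodicity argument and its quantitative form are the new ingredients.

## 3 Judges with Prompt-Specific Order Effects

### 3.1 Observation

We consider one judge and $N$ independent prompts. Each prompt has responses from candidates $a$ and $b$, with score gap $X=s_a-s_b$. The judge sees the responses once in each order. For $o\in\{1,2\}$, let $Y_o=1$ if it chooses $a$ when $a$ occupies slot $o$, and $Y_o=0$ otherwise. There are no ties. Gaps are treated as known until Section 5.2.

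### 3.2 Model

Each prompt carries an assessment error $W$ and a position effect $B$. The variables $X,W,B$ are independent. Given them, the verdicts are independent and
$$\Pr(Y_1=1)=\sigma\{\gamma(X+W+B)\},\qquad \Pr(Y_2=1)=\sigma\{\gamma(X+W-B)\}.\tag{1}$$
A model $\theta$ consists of $\gamma>0$ and the laws of $W$ and $B$. The law of the verdicts is described by three curves,
$$p_1(x)=E[Y_1\mid X=x],\quad p_2(x)=E[Y_2\mid X=x],\quad f(x)=\Pr(Y_1\ne Y_2\mid X=x).$$
We write $P=(p_1,p_2,f)$ and call $f$ the flip curve.

**Remark.** The position model of OSCAR is the case $W=0$ with constant $B$. A judge that samples from a softmax over two verdict tokens has the form (1), with $\gamma(X+W)$ and $\gamma B$ equal to the half-sum and half-difference of its logits. For such a judge, the substantive assumption is independence. The error $W$ includes any prompt-level departure of quality from the score gap.

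### 3.3 Position-free win probability

Removing position gives the response curve
$$G(x)=E\,\sigma\{\gamma(x+W)\}.\tag{2}$$
Our targets are the win probabilities $q_{ab}=G(s_a-s_b)$ and the sensitivity $4G'(0)$, which equals $\gamma$ when $W=0$.

### 3.4 Estimation

For a known $L\ge1$, let $\mathcal M_L$ contain all models with $\gamma\in[1/L,L]$, $|W|\le L$ and $|B|\le L$. Put $Z=(Y_1,Y_2,\mathbf 1\{Y_1\neq Y_2\})$ and define
$$\hat\theta\in\arg\min_{\theta\in\mathcal M_L}\sum_{n=1}^N\|Z_n-P_\theta(X_n)\|^2.\tag{3}$$
A minimizer exists because $\mathcal M_L$ is compact under weak convergence. Throughout, a tilde marks a competing model and $K$ denotes a constant that may change between occurrences.

## 4 How Swapped Verdicts Separate Error from Position

### 4.1 The flip curve

Put $u=\gamma(x+W)$ and $v=\gamma B$. Given these values, the flip probability is
$$\frac{\cosh v}{\cosh u+\cosh v}=\coth(v)\{\sigma(u+v)-\sigma(u-v)\}.$$
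Expressions at $B=0$ are understood by continuity. Let $\varphi_W(t)=Ee^{itW}$, and define
$$\ell_\gamma(t)=\frac{\pi t/\gamma}{\sinh(\pi t/\gamma)},\qquad \Phi=\ell_\gamma\varphi_W,$$
$$C(t)=E\cos tB,\qquad J(t)=E\sin tB,\qquad S(t)=E[\coth(\gamma B)\sin tB].$$
With $\mathcal Fh(t)=\int e^{-itx}h(x)\,dx$, the derivative of $x\mapsto\sigma\{\gamma(x+w)\}$ has transform $e^{itw}\ell_\gamma(t)$. Independence therefore gives
$$\mathcal Fp_1'=\Phi(C+iJ),\quad \mathcal Fp_2'=\Phi(C-iJ),\quad \mathcal Ff'=2i\Phi S,\quad \mathcal FG'=\Phi.\tag{4}$$
Knowing the three curves is equivalent to knowing $\Phi C$, $\Phi J$ and $\Phi S$.

The functions $C$ and $S$ come from a single function. The addition formula for the sine gives
$$\psi(z)=E\,\frac{\sin zB}{\sinh\gamma B},\qquad \psi(z\pm i\gamma)=S(z)\pm iC(z),\qquad \psi(i\gamma)=i.\tag{5}$$

### 4.2 Identification

Let $\mathcal M$ contain all models with $0<\gamma<\infty$, arbitrary $W$, and $Ee^{\lambda|B|}<\infty$ for every $\lambda$.

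**Theorem 1 (Identification from one swapped pair).** Suppose $\theta\in\mathcal M$ has a bounded or Gaussian position effect. If $\tilde\theta\in\mathcal M$ has the same three curves on some interval of positive length, then $\tilde\theta=\theta$.

For bounded $B$, the recovery is explicit. The data give $S/C$ near zero, and analytic continuation gives
$$\Theta(y)=\frac{S(iy)}{iC(iy)}=\frac{E[\coth(\gamma B)\sinh yB]}{E\cosh yB},\qquad y>0.$$
The slope $\gamma$ is the unique solution of $\Theta(y)=1$, and
$$E\,\frac{\sinh\{(2j+1)\gamma B\}}{\sinh\gamma B}=\prod_{k=1}^{j}\frac{\Theta(2k\gamma)+1}{\Theta(2k\gamma)-1},\qquad j\ge1.\tag{6}$$
These numbers determine the law of $|B|$. Equation (4) then gives the laws of $B$ and $W$. Appendix A.1 contains the proof.

### 4.3 Limits of identification

**Proposition 2 (Role of the assumptions).** In each of the following settings, two models with different curves $G$ produce the same observable probabilities at every gap.

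(a) Only $p_1$ and $p_2$ are observed, with $W$ and $B$ bounded and independent.

(b) All three curves are observed, and $B$ is allowed exponential tails.

(c) The effects $W$ and $B$ are bounded but may be dependent, and each pair is judged $r$ times in each order, for any fixed $r$.

Appendix A.2 gives the constructions.

### 4.4 Greedy decoding

A judge that always returns its more likely verdict corresponds to $\gamma=\infty$:
$$Y_1=\mathbf 1\{X+W+B>0\},\qquad Y_2=\mathbf 1\{X+W-B>0\}.$$
Equation (4) still holds, with derivatives taken as measures, $\ell_\infty=1$ and $S(t)=E\sin(t|B|)$.

**Theorem 3 (Identification under greedy decoding).** Consider greedy models with bounded, independent $W$ and $B$, observed at all gaps.

(a) If $|B|>c>0$ almost surely, the model with equally likely errors $W=\pm c$ has the same curves as a model with no error.

(b) Suppose the support of $B$ is a compact interval containing zero, on which $B$ has a density bounded away from zero. The curves determine both laws for every bounded $W$ if and only if $C$, $J$ and $S$ have no common complex zero.

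When $\beta>c$, the two judges in Section 1 are therefore indistinguishable under greedy decoding. By Theorem 1, they are distinguishable at every finite slope. The condition in (b) fails for $B$ uniform on $[-1,1]$ and holds when $|B|$ has a strictly decreasing density on its support. Appendix A.3 proves these claims.

## 5 Rates of Convergence

### 5.1 Known gaps

Formula (6) uses analytic continuation and a moment problem, both of which are usually very unstable. For our targets, almost no accuracy is lost. Define
$$d(\theta,\tilde\theta)=|\gamma-\tilde\gamma|+\sup_x|G(x)-\tilde G(x)|+\sup_x|G'(x)-\tilde G'(x)|.$$

**Theorem 4 (Stability).** Fix $\theta\in\mathcal M_L$. As $\varepsilon\to0$,
$$\sup\Big\{d(\theta,\tilde\theta):\ \tilde\theta\in\mathcal M_L,\ \int\|P-\tilde P\|\,dx\le\varepsilon\Big\}\le\varepsilon^{1-o(1)}.$$
The same bound holds for the difference in any fixed moment of $W$ or $B$.

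The reason is that two exponential rates match. Logistic smoothing hides frequencies beyond $T$, where $e^{-\pi T/\gamma}=\varepsilon$. A bounded analytic function with period $2i\gamma$ on $|\operatorname{Re}z|\le T$ is constant near the center up to the same error $e^{-\pi T/\gamma}$. Appendices A.4 and A.5 make this precise without assumptions on the zeros of the characteristic functions.

**Theorem 5 (Convergence of least squares).** Fix $\theta\in\mathcal M_L$. For all large $N$, the estimator (3) satisfies the following with probability at least $1-1/N$.

(a) If $X$ has density at least $K^{-1}(1+|x|)^{-K}$ on $\mathbb R$ for some $K$, then $d(\theta,\hat\theta)\le N^{-1/2+o(1)}$.

(b) If $X$ has density bounded away from zero on an interval $I$, then $d(\theta,\hat\theta)\le N^{-\alpha}$, where $\alpha>0$ depends only on $L$ and $I$.

**Remark.** The exponent $1/2$ is already the local minimax exponent when $\gamma$ is the only unknown. The $o(1)$ term and the required sample size depend on $\theta$, and we do not claim a uniform rate. We also do not claim that the exponent in (b) is optimal.

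### 5.2 Unknown scores

Now suppose there are $M$ candidates with unknown scores in $[0,1]$. Each prompt uses an independent, uniformly chosen ordered pair of distinct candidates. We minimize (3) over both $\theta\in\mathcal M_L$ and $s\in[0,1]^M$.

**Corollary 6 (Leaderboards without ground truth).** Fix $\theta\in\mathcal M_L$. Suppose every subinterval of $[0,1]$ of length $r\ge M^{-1/2}$ contains at least $rM/L$ scores. Put $\delta=M^{-1}+(M+\log^2N)(\log N)/N$. There is $\alpha=\alpha(L)>0$ such that, for all sufficiently small $\delta$, with probability at least $1-1/N$,
$$\frac1{M^2}\sum_{a,b}\{\hat G(\hat s_a-\hat s_b)-q_{ab}\}^2\le\delta^{\alpha}.$$

Appendices A.6 and A.7 prove Theorem 5 and Corollary 6.

## 6 Conclusion

For a logistic judge with independent, bounded error and position effects, the flip curve supplies the information that a constant position coefficient misses. It determines how much of a flat response curve is error and how much is position. With a wide enough range of gaps, it does so at nearly the parametric rate. An audit based on verdicts should therefore sample them and keep the two orders paired.

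The results are theoretical and rest on independence and the logistic sampling law. Confidence intervals, rates for unbounded errors, and an efficient algorithm for the nonconvex problem (3) remain open.

## References

- Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B* 32.
- Awuni, D. A., et al. (2026). Who judges matters: Measuring family-conditioned preference in LLM-as-judge panels. arXiv:2609.17857.
- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Cai, Z., Fan, Y., Chen, S., and Du, J.-H. (2026). DIAL: Position-debiased LLM judges with adaptive human preference calibration. arXiv:2609.31215.
- Delaigle, A., and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *JRSS B* 78.
- Feng, P., et al. (2026). Second-order response laws for LLM judges. arXiv:2608.16253.
- Fox, J. T., Kim, K., Ryan, S. P., and Bajari, P. (2012). The random coefficients logit model is identified. *J. Econometrics* 166.
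- Hayes, M. H., Lim, J. S., and Oppenheim, A. V. (1980). Signal reconstruction from phase or magnitude. *IEEE Trans. ASSP* 28.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97.
- Liu, Y., Liu, Y., Lu, Q., Shang, E., and Shipilov, N. (2026). OSCAR: Order-aware sensitivity correction for AI rankings. arXiv:2609.24128.
- Rosenblum, M., and Rovnyak, J. (1994). *Topics in Hardy Classes and Univalent Functions*. Birkhäuser.
- Shi, L., et al. (2025). Judging the judges: A systematic study of position bias in LLM-as-a-judge. arXiv:2406.07791.
- Ulrich, R., and Vorberg, D. (2009). Estimating the difference limen in 2AFC tasks. *Attention, Perception, & Psychophysics* 71.
- Wickelgren, W. A. (1968). Unidimensional strength theory and component analysis of noise in absolute and comparative judgments. *J. Math. Psych.* 5.
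- Xu, M., Tan, X., Wu, J., and Zhou, D. (2026a). A judge-aware ranking framework for evaluating large language models without ground truth. arXiv:2601.21817.
- Xu, J., Zeng, D., Paisley, J., and Zhao, Q. (2026b). When can you debias an LLM judge? arXiv:2607.02104.
- Zhang, J., et al. (2026). BayesJudge: Uncertainty-aware Bayesian meta-evaluation of human and LLM judgments. arXiv:2610.11116.
- Zheng, L., et al. (2023). Judging LLM-as-a-judge with MT-Bench and Chatbot Arena. *NeurIPS*.

## Appendix A Proofs and derivations

For two models, put $\Delta=S\tilde C-\tilde SC$. When their slopes agree, (5) gives
$$\tilde\psi(z+i\gamma)\psi(z-i\gamma)-\tilde\psi(z-i\gamma)\psi(z+i\gamma)=2i\Delta(z).\tag{A1}$$

### A.1 Proof of Theorem 1

**Step 1. Cancelling the error.** Since $|\sigma(u)|\le1$ for $|\operatorname{Im}u|\le\pi/2$, all curves are analytic near the real line. They therefore agree on $\mathbb R$, and (4) gives $\Phi\cdot(C,J,S)=\tilde\Phi\cdot(\tilde C,\tilde J,\tilde S)$. Hence $\Phi\Delta=0$. The function $\Delta$ is entire and $\Phi\ne0$ near zero, so $\Delta\equiv0$ and $\Theta=\tilde\Theta$.

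**Step 2. The slope.** We have
$$\{\Theta(y)-1\}\,E\cosh yB=E\,\frac{\sinh\{(y-\gamma)B\}}{\sinh\gamma B}.\tag{A2}$$
The right side has the sign of $y-\gamma$. Thus $\tilde\gamma=\gamma$.

**Step 3. Bounded position effects.** At $z=2ik\gamma$, (5) gives
$$\frac{\psi\{i(2k+1)\gamma\}}{\psi\{i(2k-1)\gamma\}}=\frac{\Theta(2k\gamma)+1}{\Theta(2k\gamma)-1}.$$
Multiplying over $k$ proves (6) for both models. The ratio $\sinh\{(2j+1)v\}/\sinh v$ is a polynomial of degree exactly $j$ in $\cosh2v$. So $\cosh2\gamma B$ and $\cosh2\gamma\tilde B$ have equal moments. A bounded law is determined by its moments, which gives $\tilde C=C$.

**Step 4. Gaussian position effects.** Suppose instead that $B\sim N(\beta,\tau^2)$ with $\tau>0$ and density $g$. By (A1), $R(z)=\tilde\psi(z+i\gamma)/\psi(z+i\gamma)$ has period $2i\gamma$. By (5), $\tilde C=RC$ and $\tilde S=RS$. All zeros of $C(z)=e^{-\tau^2z^2/2}\cos\beta z$ are real. A pole of $R$ would recur at nonreal points, so $R$ is entire.

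On $|\operatorname{Im}z|\le\gamma$, we have $|\tilde S(z)|\le K|z|$. Write
$$\sin\{(t+iy)B\}=\sin tB\cosh yB+i\cos tB\sinh yB.$$
The Dirichlet integral and the Riemann–Lebesgue lemma give $S(t+iy)\to\pm\pi g(0)/\gamma$ as $t\to\pm\infty$, uniformly for $|y|\le\gamma$. Hence $R=O(|z|)$ at both ends of a period strip. As a function of $e^{\pi z/\gamma}$, it has removable singularities at $0$ and $\infty$. It is therefore the constant $R(0)=1$, and again $\tilde C=C$.

**Step 5. Both laws.** The zeros of $C$ are isolated, so $\Phi C=\tilde\Phi C$ gives $\Phi=\tilde\Phi$ and $\varphi_W=\tilde\varphi_W$. Then $J=\tilde J$ near zero, and hence everywhere. Finally, $C+iJ$ is the characteristic function of $B$. $\square$

### A.2 Proof of Proposition 2

(a) Use the two judges of Section 1.

(b) Take $\tilde\gamma>\gamma$ and give $\tilde B$ the density $g(v)\propto|\sinh\tilde\gamma v|^{-\gamma/\tilde\gamma}$. It is integrable and has exponential tails. Since $g'=-\gamma\coth(\tilde\gamma v)g$ away from zero, integration by parts gives $\tilde S=t\tilde C/\gamma$. Also $\tilde J=0$. For the other model, take $B=0$, so that $(C,J,S)=(1,0,t/\gamma)$. Choose $\varphi_W=\ell_{\tilde\gamma}\tilde C$ and $\tilde\varphi_W=\ell_\gamma$, both of which are characteristic functions. The three observed transforms agree, while $\Phi=\tilde\Phi\tilde C\ne\tilde\Phi$.

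(c) Choose distinct $z_1,\dots,z_n$ with distinct pairwise sums. Let $(W+B,W-B)$ range over the pairs $(z_j,z_k)$ with $j<k$. Each of the $4^r$ outcome probabilities is a rational function of $e^{\gamma x}$. It is bounded at infinity and has poles of order at most $r$ among the points $-e^{-\gamma z_j}$. Such functions form a space of dimension $rn+1$.

For large $n$, $\binom n2>4^r(rn+1)$. Some nonzero signed measure on the pairs therefore annihilates all outcome probabilities, and in particular has total mass zero. Adding a small multiple of it to the uniform law preserves the observations. It changes the law of $W=(z_j+z_k)/2$, and hence changes $G$. $\square$

### A.3 Proof of Theorem 3

Write $V=|B|$, so that $\varphi_V=C+iS$.

(a) Let $\xi=\pm c$ be an independent fair sign multiple, and put $\tilde B=\operatorname{sgn}(B)(V+\xi)$ and $\tilde W=0$. Then $(\tilde C,\tilde J,\tilde S)=\cos(ct)(C,J,S)$. Since $\varphi_W(t)=\cos ct$, the curves agree.

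(b) **Sufficiency.** Suppose two models have the same curves. The meromorphic function $R=\varphi_W/\tilde\varphi_W$ satisfies $(\tilde C,\tilde J,\tilde S)=R\cdot(C,J,S)$. It is even because it equals $\tilde C/C$. It is entire because there is no common zero.

In the upper half-plane, $R=\tilde\varphi_V/\varphi_V$ is a quotient of bounded analytic functions. By evenness, it is also such a quotient in the lower half-plane. The density bound at zero gives
$$|R(\pm iy)|\le1/Ee^{-yV}\le Ky,\qquad y\ge1.$$
We use Krein's theorem (Rosenblum and Rovnyak, 1994, Chapter 6): a nonzero entire function that is such a quotient in both half-planes has exponential type $\limsup_{|y|\to\infty}|y|^{-1}\log|R(iy)|$. Here the type is zero. The function $\{R(z)-1\}/z^2$ is then entire, has type zero and tends to zero along the imaginary axis. By the Phragmén–Lindelöf principle, it vanishes. Thus $R=1$, and both laws agree.

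**Necessity.** Let $z_0$ be a common zero. Then $z_0\neq0$, and $-z_0$ and $\pm\bar z_0$ are common zeros too. Put
$$r(z)=\frac{z_0^2}{z^2-z_0^2}+\frac{\bar z_0^2}{z^2-\bar z_0^2}.$$
This function is even, real on $\mathbb R$ and $O(|z|^{-2})$, with $r(0)=-2$.

Let $g$ be the density of $B$ on $[-L_-,L_+]$. The functions $S_\pm=(S\pm J)/2$ are the sine transforms of $v\mapsto g(\pm v)$ on $[0,L_\pm]$. Each $rS_\pm$ is entire, odd, of type at most $L_\pm$ and integrable on $\mathbb R$. By the Paley–Wiener theorem, it is the sine transform of a bounded real function $k_\pm$ on $[0,L_\pm]$.

Likewise, $r\varphi_V$ is $O(|z|^{-2})$ in the upper half-plane, so it is the Fourier transform of a real function on $[0,\infty)$. Comparing sine transforms shows that this function is $k_++k_-$. Its cosine transform is therefore $rC$.

For small $\eta>0$, the function $\tilde g(\pm v)=(1+2\eta)g(\pm v)+\eta k_\pm(v)$ is nonnegative and satisfies
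$$(\tilde C,\tilde J,\tilde S)=\{1+\eta(2+r)\}\,(C,J,S).$$
It is a density because $\tilde C(0)=1$, and $\tilde C\ne C$. Choose bounded symmetric errors with $\varphi_W=\tilde C$ and $\tilde\varphi_W=C$. The two models have the same curves. $\square$

**The examples.** For $B$ uniform on $[-1,1]$, $2\pi$ is a common zero. Now suppose $V$ has a strictly decreasing density $g_V$ on its support, and let $\rho=-dg_V$ on $(0,\infty)$. Then
$$-iz\varphi_V(z)=\int(1-e^{izv})\,\rho(dv),$$
which has positive real part for $\operatorname{Im}z\ge0$, $z\ne0$. A common zero would give $\varphi_V(z_0)=\varphi_V(-z_0)=0$, which is impossible.

### A.4 Two lemmas on entire functions

Fix $\omega>0$ and let $T\to\infty$. Call a sequence of entire functions $h=h_T$ *tame* if, for some fixed $K$,
$$|h(z)|\le e^{o(T)}(1+|z|)^Ke^{K|\operatorname{Im}z|}.$$
Call it *small at height* $y=y_T$ if
$$|h(t+iy)|\le e^{-\omega(T-|t|)+o(T)}\quad\text{uniformly for }|t|\le T.$$
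Write $\Pi_r(s)=r/\{\pi(s^2+r^2)\}$ for the Poisson kernel.

**Lemma A.1 (Changing the height).** A tame sequence that is small at one height $y=o(T)$ is small at every height $y'=o(T)$.

*Proof.* Put $r=|y'-y|$, which we may assume positive. The Poisson inequality for functions of exponential type (Boas, 1954, Section 6.5) states that
$$\log|h(t+iy')|\le Kr+\int\Pi_r(t-s)\log|h(s+iy)|\,ds.$$
For all real $s$, smallness and tameness give
$$\log|h(s+iy)|\le-\omega(T-|s|)_++o(T)+K\log(1+|s|).$$
For $|t|\le T$, the last term has Poisson average $O(\log T)$. The first term differs from its value at $t$ by at most $\omega\min(|s-t|,T)$. This has Poisson average $o(T)$ because $r=o(T)$. $\square$

We call such sequences simply *small*. Since the lemma covers every sequence of heights, its bound is uniform over bounded heights. Sums of small sequences, and their products with tame ones, are small.

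**Lemma A.2 (A band without small values).** Let $h\not\equiv0$ be a fixed tame function, and fix $H>0$. There are heights $y_T=o(T)$ such that $|h(t+iy)|\ge e^{-o(T)}$ uniformly for $|t|\le T$ and $|y-y_T|\le H$.

*Proof.* Take $K$ to be an integer and $K'\ge1$ large. Then $g(z)=h(z)e^{iKz}/\{K'(z+i)^K\}$ satisfies $|g|\le\min(1,|h|)$ in the closed upper half-plane. Its canonical factorization (Boas, 1954, Section 6.5) gives, for $z=t+iy$,
$$-\log|g(z)|=\tau y+\int\Pi_y(t-s)u(s)\,ds+\sum_j\log\Big|\frac{z-\bar z_j}{z-z_j}\Big|.\tag{A3}$$
Here $\tau\ge0$, $u=-\log|g|$ on $\mathbb R$, and the $z_j$ are the zeros of $g$ with $y_j=\operatorname{Im}z_j>0$. Moreover, $\int u(s)/(1+s^2)\,ds$ and $\sum_jy_j/(1+|z_j|^2)$ are finite. By dominated convergence,
$$\eta_T=\int\frac{u(s)}{T^2+s^2}\,ds+\sum_j\frac{y_j}{T^2+|z_j|^2}\longrightarrow0.$$

Fix $\delta\in(0,1/3)$ and let $Q=\{|t|\le T,\ \delta T\le y\le3\delta T\}$. If $\zeta$ is at distance at least $\delta T/2$ from $Q$, then $|z-\zeta|^2\ge(T^2+|\zeta|^2)/K_\delta$ for all $z\in Q$. The $j$th summand in (A3) is at most $2yy_j/|z-z_j|^2$. So the integral and all such distant zeros contribute $O(T\eta_T)=o(T)$ on $Q$.

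The remaining zeros have $y_j\ge\delta T/2$ and $|z_j|\le2T$. Their number is therefore $n=O(T\eta_T)=o(T)$. Each contributes at most $\log(4T/|y-y_j|)$.

Draw $y_T$ uniformly from $[3\delta T/2,5\delta T/2]$. The probability that it lies within $2H$ of one of these $y_j$ tends to zero. The expectation of $\sum_j\log(8T/|y_T-y_j|)$ over these zeros is $O(n)$. Hence some $y_T$ avoids those neighborhoods and makes this sum $o(T)$. For $|y-y_T|\le H$, we then have $|y-y_j|\ge|y_T-y_j|/2$. Thus $-\log|h|\le3\tau\delta T+o(T)$ on the band. Let $\delta\to0$ sufficiently slowly. $\square$

### A.5 Proof of Theorem 4

It suffices to treat an arbitrary sequence of competing models with $\varepsilon\to0$. Put $\omega=\pi/\gamma$ and define $T$ by $\varepsilon=e^{-\omega T}$. In both models, $\varphi_W,C,J,S,\psi$ are tame.

Apply Lemma A.2 to the fixed function $\varphi_WC\psi$ with $H=\gamma$. Each factor is at most $e^{o(T)}$ on the resulting band, so each is also at least $e^{-o(T)}$ there. Together with Lemma A.1, this gives a cancellation rule:

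> If $h$ is tame and $\varphi_Wh$ or $Ch$ is small, then $h$ is small.

We also use the bounds
$$e^{-\omega|t|}\le\ell_\gamma(t)\le(1+2\omega|t|)e^{-\omega|t|}.\tag{A4}$$

**Step 1. The slope.** By (4), each of $\Phi C,\Phi J,\Phi S$ differs between the models by at most $|t|\varepsilon$ on $\mathbb R$. The identity
$$\Phi\Delta=(\Phi S-\tilde\Phi\tilde S)\tilde C-(\Phi C-\tilde\Phi\tilde C)\tilde S$$
and (A4) show that $\varphi_W\Delta$ is small. Hence $\Delta$ is small.

Since $S(i\gamma)=iC(i\gamma)$, Equation (A2) for the competing model gives
$$|\Delta(i\gamma)|=C(i\gamma)\left|E\,\frac{\sinh\{(\gamma-\tilde\gamma)\tilde B\}}{\sinh\tilde\gamma\tilde B}\right|\ge\frac{L}{\sinh L^2}\,|\gamma-\tilde\gamma|.$$
Thus $|\gamma-\tilde\gamma|\le e^{-\omega T+o(T)}$.

Replacing $\tilde\gamma$ by $\gamma$ changes $\tilde S(t)$ by at most $L^2|t||\gamma-\tilde\gamma|$, so $\Delta$ remains small. In Steps 2 and 3, define $\tilde S$, $\tilde\psi$ and $\Delta$ with slope $\gamma$. Then (A1) applies.

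**Step 2. Approximate periodicity.** On the rectangle $Q=\{|t|\le T,\ |y-y_T|\le\gamma\}$, the function $R=\tilde\psi/\psi$ is analytic and at most $e^{o(T)}$ in modulus. By (A1),
$$|R(s+iy_T+i\gamma)-R(s+iy_T-i\gamma)|\le e^{-\omega(T-|s|)+o(T)},\qquad |s|\le T.\tag{A5}$$
The kernel $k(\zeta)=(\omega/2)\coth(\omega\zeta/2)$ has period $2i\gamma$ and residue one at zero. For $z=t+iy_T$ with $|t|\le T-1$, the residue theorem gives
$$R(z)-R(iy_T)=\frac1{2\pi i}\oint_{\partial Q}R(\zeta)\{k(\zeta-z)-k(\zeta-iy_T)\}\,d\zeta.$$
On $\partial Q$, the expression in braces is $O(e^{-\omega e(s)})$. Here $s=\operatorname{Re}\zeta$, and $e(s)$ is the distance from $s$ to the segment between $0$ and $t$.

The vertical sides contribute at most $e^{-\omega(T-|t|)+o(T)}$. By periodicity of $k$, the two horizontal sides combine into an integral of the difference in (A5). Since $|s|\le|t|+e(s)$, they obey the same bound. For $T-1<|t|\le T$, that bound follows directly from $|R|\le e^{o(T)}$. Hence the tame sequence $\tilde\psi-R(iy_T)\psi$ is small.

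**Step 3. The position effect.** At $z=i\gamma$, both $\psi$ and $\tilde\psi$ equal $i$. Therefore $|1-R(iy_T)|\le e^{-\omega T+o(T)}$, and $\tilde\psi-\psi$ is small. By (5), so is $\tilde C-C$.

**Step 4. The error.** Differentiating in the slope shows that $\ell_\gamma-\ell_{\tilde\gamma}$ is $O(|\gamma-\tilde\gamma|)$, both uniformly and in $L^1(\mathbb R)$. The bound on $\Phi C-\tilde\Phi\tilde C$ and (A4) now show that $\varphi_WC-\tilde\varphi_W\tilde C$ is small. By Step 3, $(\varphi_W-\tilde\varphi_W)C$ is small. Cancelling $C$ shows that $\varphi_W-\tilde\varphi_W$ is small.

Using (A4) separately on $|t|\le T$ and $|t|>T$, we obtain
$$\int|\Phi-\tilde\Phi|\,dt\le e^{-\omega T+o(T)}=\varepsilon^{1-o(1)}.$$
Fourier inversion gives this bound for $\sup|G'-\tilde G'|$. Outside $|x|\le KT$, both response curves are within $\varepsilon$ of their limits. Integrating the derivative bound gives the result for $\sup|G-\tilde G|$.

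Finally, the bound on $\Phi J-\tilde\Phi\tilde J$ shows in the same way that $\varphi_W(J-\tilde J)$ is small, so $J-\tilde J$ is small. The characteristic functions of $W$ and of $B$ thus differ by $\varepsilon^{1-o(1)}$ on the unit disc. Cauchy's estimates give the statement about moments. $\square$

### A.6 Proof of Theorem 5

We first bound the error in the observable curves. Uniformly over $\mathcal M_L$, each curve approaches its limits exponentially fast and is bounded and analytic on
$$\Omega=\{|\operatorname{Im}x|<\pi/(2L)\}\cup\{|\operatorname{Re}x|>2L+1\}.$$
Cover $|x|\le K\log N$ by $O(\log N)$ short intervals. On each, keep $O(\log N)$ Taylor coefficients, rounded to $O(\log N)$ bits. This shows that the class has a sup-norm $1/N$-net of logarithmic size $O(\log^3N)$.

For a net element, the excess loss $\|Z-\tilde P(X)\|^2-\|Z-P(X)\|^2$ is bounded. Its mean is $\mathcal E=E\|\tilde P(X)-P(X)\|^2$ and its second moment is at most $K\mathcal E$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, every such empirical mean is at least $\mathcal E/2-K(\log^3N)/N$. Apply this to the net element nearest the minimizer. Averaging over a new gap $X$, we get
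$$E_X\|\hat P(X)-P(X)\|^2\le K(\log^3N)/N.\tag{A6}$$

For (a), Cauchy–Schwarz on $|x|\le K\log N$ and the tail bound give $\int\|\hat P-P\|\,dx\le N^{-1/2+o(1)}$. Theorem 4 completes this case. Part (b) needs one more lemma.

**Lemma A.3 (Extension from an interval).** For each interval $I$, there are $K,\alpha>0$, depending only on $L$ and $I$, with the following property. If two models in $\mathcal M_L$ satisfy $\sup_I\|P-\tilde P\|\le\eta$, then $\int\|P-\tilde P\|\,dx\le K\eta^\alpha$.

*Proof.* The set $\Omega$ is connected. By the two-constants theorem, the curves differ by at most $K\eta^\alpha$ on any fixed compact subset of $\Omega$, with constants depending on that subset.

Choose $x_0<-2L-1$ with $e^{(x_0+2L)/L}\le1/10$. For $x=x_0+iy$, the variable $\Xi=e^{\gamma(x+W+B)}$ has argument $\gamma y$ and modulus at most $1/10$. We have
$$p_1=E\frac{\Xi}{1+\Xi},\qquad p_1'=\gamma E\frac{\Xi}{(1+\Xi)^2}.$$
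It follows that $|p_1|\ge1/K$ and $\operatorname{Re}(p_1'/p_1)\ge\gamma/2$ on this line. So the continuous argument of $p_1(x_0+iy)$ increases at rate at least $1/(2L)$, and it equals $2\pi$ at $y=2\pi/\gamma$. The same holds for $\tilde p_1$ with $\tilde\gamma$. For small $\eta$, the two arguments differ by $O(\eta^\alpha)$ on $0\le y\le2\pi L$. Hence $|\gamma-\tilde\gamma|\le K\eta^\alpha$.

Replace $\tilde\gamma$ by $\gamma$. This changes $\tilde P$ by $O(\eta^\alpha)$ on $\mathbb R$ and on the segments $\operatorname{Re}x=\pm x_0$, $|\operatorname{Im}x|\le\pi L$. The difference of the curves is now analytic in $e^{\gamma x}$ on the disc $|e^{\gamma x}|\le e^{\gamma x_0}$. The maximum principle extends the bound to all $x\le x_0$. Using $e^{-\gamma x}$ treats $x\ge-x_0$. The bound therefore holds on $\mathbb R$. The exponential tails turn it into an integral bound, after reducing $\alpha$. $\square$

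The curves are uniformly Lipschitz, so under (b), Equation (A6) gives $\sup_I\|\hat P-P\|\le N^{-1/3+o(1)}$. Lemma A.3 and Theorem 4 finish the proof. $\square$

### A.7 Proof of Corollary 6

Here $\alpha>0$ may decrease from line to line and depends only on $L$. Including the scores adds $O(M\log N)$ to the logarithmic size of the net. The argument for (A6), with $O(1/M)$ added for the terms $a=b$, gives
$$M^{-2}\sum_{a,b}\|\hat P(\hat s_a-\hat s_b)-P(s_a-s_b)\|^2\le K\delta.\tag{A7}$$

We use one consequence of the spacing assumption. Let a $K$-Lipschitz function on $[0,1]^k$, $k\le3$, have maximum modulus $\eta\ge K'M^{-1/2}$. Its modulus is then at least $\eta/2$ on a fraction $(\eta/K')^k$ of the $k$-tuples of scores. Thus a mean-square bound $O(\delta^\alpha)$ over tuples implies a uniform bound of the same form.

Put $m=(p_1+p_2)/2$ and $h=\hat m^{-1}\circ m$. On $[-1,1]$, we have $h'\in[1/K,K]$ and $|h''|\le K$. By (A7), $\hat s_a-\hat s_b-h(s_a-s_b)$ has mean square $O(\delta)$. Summing around triples of candidates shows that
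$$A(u,v,w)=h(u-v)+h(v-w)-h(u-w)$$
has mean square $O(\delta)$ over triples of scores. Hence $A=O(\delta^\alpha)$ uniformly.

The second derivatives of $A$ are bounded, so $\partial_uA=h'(u-v)-h'(u-w)$ is also $O(\delta^\alpha)$. Set $w=u$, and note that $h(0)=A(u,u,u)$. This gives
$$h(x)=\lambda x+O(\delta^\alpha)\quad\text{on }[-1,1],\qquad \lambda=h'(0)\in[1/K,K].$$
Therefore $\hat s_a-\hat s_b-\lambda(s_a-s_b)$ has mean square $O(\delta^\alpha)$. By (A7) and the spacing assumption, $\hat P(\lambda x)-P(x)=O(\delta^\alpha)$ uniformly on $[-1,1]$.

The curves $\hat P(\lambda\,\cdot)$ belong to the model $(\lambda\hat\gamma,\hat W/\lambda,\hat B/\lambda)\in\mathcal M_{KL}$. Lemma A.3 and Theorem 4 give $\sup_x|\hat G(\lambda x)-G(x)|\le\delta^\alpha$ for small $\delta$. Since $\hat G$ is uniformly Lipschitz, combining this with the bound on the score gaps proves the corollary. $\square$
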